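# Optimal Adaptive Sensing for Principal Eigenvector Estimation under Arbitrary Eigenvalue Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the principal eigenvector of a $d$-dimensional Gaussian covariance from a few adaptive linear measurements of each sample. With two measurements, Saad-Falcon, Ancelin and Romberg showed that compression multiplies the sample complexity by $d$ when the trailing eigenvalues are equal. We determine its cost for every decay profile. For a top eigenvalue of order one, a constant eigengap, and trailing eigenvalues bounded by $\lambda_2\ge\dots\ge\lambda_d$, the number of samples needed for sine-squared error $\varepsilon$ is
$$\frac1\varepsilon\Big(\sum_{j\ge2}\sqrt{\lambda_j}\Big)^2+d\Big(1+\sum_{j\ge2}j\log\Big(1+\frac{\lambda_j}{j\varepsilon}\Big)\Big).$$
This is correct up to one logarithm for all profiles, and up to constants for summable power laws and exponential decay. The first term does not involve $d$. The second is the cost of learning where the noise lies, which we prove no scheme can avoid. For $\lambda_j=j^{-\alpha}$ with $\alpha>2$, the optimal error after $n$ samples is of order $(d/n)^{(1+\alpha)/2}+1/n$. Two adaptive measurements therefore eventually match full observation up to a constant, whereas non-adaptive schemes have error $\Omega(d/n)$. One polynomial-time algorithm attains the upper bound without knowing the profile. Both bounds extend to $m$ measurements per sample.

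## 1. Introduction

Principal component analysis (PCA) is useful because covariance spectra often decay. With fully observed samples, its accuracy is governed by the total trailing variance and not by the ambient dimension. In array processing and related applications, however, a sensor may record only a few linear functionals of each sample.

Saad-Falcon, Ancelin and Romberg [19] studied two adaptive measurements per sample. They obtained the minimax rate $\lambda_1\lambda_2d^2/(\Delta^2n)$, where $\Delta$ is the eigengap. This exceeds the fully observed rate by a factor $d$. Their hard instances have isotropic noise, so all directions orthogonal to the signal are equally noisy.

When the spectrum decays, most directions are quiet. A sensor that knew the noisy directions could spend its measurements there and dispose of the others cheaply. But those directions are unknown, and must be learned through the same few measurements. We determine how much of the noise structure is worth learning and what it costs.

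**Theorem 1.1 (Informal).** *Let the top eigenvalue be of order one, the eigengap constant, and the $j$-th eigenvalue at most $\lambda_j$. Put $r=1+\sum_{j\ge2}\lambda_j$. With two adaptive measurements per sample, the sample complexity for small sine-squared error $\varepsilon$ is*
$$\frac1\varepsilon\Big(\sum_{j\ge2}\sqrt{\lambda_j}\Big)^2+d\Big(1+\sum_{j\ge2}j\log\Big(1+\frac{\lambda_j}{j\varepsilon}\Big)\Big)$$
*up to a factor $O(\log(r/\varepsilon))$. The factor is $O(1)$ if $\varepsilon\le\min\{1/r,\lambda_{14}^2\}$.*

For example, let $\lambda_j=j^{-3}$. The guarantee in [19] is $O(d^2/\varepsilon)$ samples after warmup. We show that non-adaptive schemes need $\Omega(d/\varepsilon)$ samples, and that the optimum is $\Theta(d/\sqrt\varepsilon+1/\varepsilon)$.

The contributions are:

- An algorithm that learns a measurement basis along with the eigenvector and adapts to the unknown profile.
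- A lower bound for all adaptive schemes that accounts for learning the noise at every scale of the spectrum.
- A non-adaptive lower bound, which shows that removing the factor $d$ requires adaptivity.

The lower bound must rule out a feedback loop. Measurements reveal quiet directions, and measurements in quiet directions are more informative. We control this loop with a matrix Hardy inequality for the posterior distribution. It shows that a weighted log-determinant of the posterior Fisher information grows by a bounded amount per sample.

Section 2 discusses earlier work, and Section 3 gives the model and algorithm. Section 4 states the results, and Section 5 explains the proofs. Section 6 evaluates the bounds on examples, and Section 7 describes what remains open. Complete proofs are in Appendices A and B.

## 2. Related Work

### 2.1 Streaming PCA and Spectrum-Dependent Bounds

The classical streaming methods are due to Krasulina [15] and Oja [17]. Hardt and Price [11] analyze the power method with noisy matrix-vector products. Our warmup is a noisy power method, and our final phase uses Krasulina's update. For full observations, Koltchinskii and Lounici [14] describe the error of PCA through the effective rank.

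### 2.2 Randomized Low-Rank Approximation

Our deflation step is a noisy version of the Gaussian range finder, and Lemma A.4 uses the pseudoinverse argument of Halko, Martinsson and Tropp [10]. Repeatedly approximating the current residual is the idea behind the adaptive sampling of Deshpande et al. [6].

### 2.3 Compressive Measurements and Adaptive Sensing

Azizyan, Krishnamurthy and Singh [3] estimate a covariance from independent random $m$-dimensional projections, and find that the effective sample size is $nm^2/d^2$ in the worst case. Gonen et al. [9] study subspace learning from a few coordinates of each sample. Ongie et al. [18] introduced the adaptive scheme whose noisy analysis appears in [19]. We know of no earlier matching bounds for adaptive compressed PCA that depend on the whole spectrum.

### 2.4 Bandit Feedback and Experimental Design

Adaptivity also improves the dimension dependence in phase retrieval and eigenvector bandits [12, 16]. Adversarial bandit PCA is treated in [4]. The closest analogue of our first term is the rate $(\operatorname{tr}A^{-1/2})^2/n$ of Yu et al. [21] for a quadratic bandit with Hessian $A$. Their guarantee for unknown $A$ is asymptotic. Such square-root sums come from Neyman allocation [20], and also occur in private mean estimation [2].

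Our lower bound combines three existing tools: Bayesian Fisher information [8], the log-determinant potential of linear bandits [1], and the Efron–Morris shrinkage field [7]. We apply that field to the posterior of an adaptive experiment, across all spectral scales at once.

## 3. Problem Setup

Fix $2\le m\le d$, a gap $\gamma\in(0,1)$, and a *profile* $1-\gamma\ge\lambda_2\ge\dots\ge\lambda_d\ge0$. Set $\lambda_j=0$ for $j>d$. Let $\mathcal G(\lambda)$ be the set of covariance matrices $\Sigma$ whose ordered eigenvalues satisfy
$$1\le\sigma_1\le2,\qquad \sigma_j\le\lambda_j\quad(j\ge2).$$
A constant profile gives the class of [19], up to scaling and the slack in $\sigma_1$. Let $\bar u$ be the top unit eigenvector, and define
$$Q=I-\bar u\bar u^T,\qquad \operatorname{err}(x)=\|Qx\|^2/\|x\|^2.$$

Samples $v_t\sim\mathcal N(0,\Sigma)$ are independent. A scheme chooses $A_t\in\mathbb R^{m\times d}$ using past observations and private randomness, and then observes $A_tv_t$. It is *non-adaptive* if the matrices do not depend on the observations. Let $n^*(\varepsilon)$ be the least $n$ for which some scheme returns $\hat u$ with $\mathbb P(\operatorname{err}(\hat u)\le\varepsilon)\ge0.9$ for every $\Sigma\in\mathcal G(\lambda)$.

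The bounds involve the following quantities:
$$\tau_k=\sum_{j>k}\lambda_j,\qquad \tau=\tau_1,\qquad r=1+\tau,\qquad \kappa_j=1+\frac jm,$$
$$\Psi=\tau+\frac1m\Big(\sum_{j\ge2}\sqrt{\lambda_j}\Big)^2,\qquad \phi_j=\kappa_j\log\Big(1+\frac{\lambda_j}{\kappa_j\varepsilon}\Big).$$
Since $\kappa\log(1+x/\kappa)$ increases with $\kappa$ and the logarithm is concave,
$$\lambda_j\log(1+1/\varepsilon)\le\log(1+\lambda_j/\varepsilon)\le\phi_j\le\lambda_j/\varepsilon.\tag{1}$$

For a subspace $B$ with orthogonal projector $P_B$, its *energy* is $R(B)=\operatorname{tr}(P_B\Sigma)$. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants unless stated otherwise.

### 3.1 Algorithm

Put $h=\lfloor m/2\rfloor$. The algorithm uses three subroutines, each on fresh samples.

- **Probe$(X,B,N)$** estimates $P_B\Sigma X$. Split the columns of $X$, and an orthonormal basis of $B$, into groups of at most $h$ vectors. For each pair of groups, measure $N$ samples along both groups and average the products $(b^Tv)(x^Tv)$. If $X$ has $q$ columns, this uses $N\lceil q/h\rceil\lceil\dim B/h\rceil$ samples.
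- **Trace$(B,\delta)$** returns a number in $[R(B),3R(B)]$ with probability at least $1-\delta$. It uses $O(\log(2/\delta))$ samples (Lemma A.2).
- **Regress$(x)$** takes a unit vector and splits an orthonormal basis of $x^\perp$ into groups of at most $h$ vectors. For each group it takes six samples and regresses those coordinates on $x^Tv$ by least squares, without an intercept. It adds the fitted coefficient vectors to $x$ and normalizes.

Below, $\delta_0$ is a small absolute constant fixed in Lemma A.3.

**Algorithm 1: Adaptive sensing with noise deflation.** *Input:* $\varepsilon,\gamma$.

1. **Scale.** Estimate the trailing variance by $\hat\tau$ as in Lemma A.2. Set
$$\hat r=1+\hat\tau,\qquad\theta=\min\{\gamma/400,\,200\hat\tau\},\qquad\rho_l=401\hat\tau\,2^{-l}.$$

2. **Warmup.** Draw $x\sim\mathcal N(0,I)$ and let $T_0=\lceil(2/\gamma)\log(\hat r/(\delta_0\gamma))\rceil$. Repeat $T_0+1$ times
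$$x\leftarrow\text{Probe}\big(x,\mathbb R^d,\lceil2\hat r/(\delta_0\gamma^2)\rceil\big).$$
Normalize $x$. If $\theta<\gamma/400$, replace it by Regress$(x)$. Call the result $x_*$, and return it if $\theta\le\varepsilon$.

3. **Deflation.** Set $B_0=\operatorname{span}(x_*)$ and $B=x_*^\perp$. In epoch $l=1,2,\dots$, save $B^{\rm old}=B$ and do the following for $k=1,2,4,\dots$
   - If $\rho_l\le\varepsilon k\kappa_k$, set $L=l$ and $B_L=B^{\rm old}$, and go to step 4.
   - Draw a standard Gaussian $Z\in\mathbb R^{d\times100k}$. Set $Y=\text{Probe}(P_BZ,B,46080k)$ and $B\leftarrow B\cap\operatorname{range}(Y)^\perp$.
   - If $\text{Trace}(B,1/(400l^2k))\le\rho_l$, set $B_l=B^{\rm old}\cap B^\perp$ and start the next epoch.

4. **Local convergence.** Put
$$g_l=\max\{1,\lceil\dim B_l/h\rceil\},\qquad V=\Big(\sum_{l=0}^L\sqrt{g_l\rho_l}\Big)^2,\qquad\varepsilon_i=\theta(1-\gamma/8)^i.$$
Start from $x_0=x_*$. While $\varepsilon_i>\varepsilon/100$, compute
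$$y_i=\sum_{l=0}^L\text{Probe}(x_i,B_l,N_{i,l}),\qquad N_{i,l}=\Big\lceil\frac{48\sqrt{V\rho_l/g_l}}{\gamma\varepsilon_i}\Big\rceil,$$
and let $x_{i+1}$ be the normalization of $x_i+\frac12(I-x_ix_i^T)y_i$. Return the last iterate.

The running time is polynomial in $d$ and the number of samples. We have not optimized the constants.

## 4. Main Results

**Theorem 4.1 (Upper Bound).** *Let $\Sigma\in\mathcal G(\lambda)$ and $\varepsilon\in(0,1)$. With probability at least $0.9$, Algorithm 1 returns $\hat u$ with $\operatorname{err}(\hat u)\le\varepsilon$ after at most*
$$\frac C{\gamma^2}\Big(\frac\Psi\varepsilon+\frac dm\sum_{j\ge2}\phi_j\Big)+\frac C{\gamma^3}\cdot\frac{dr}m\log\frac{2r}\gamma$$
*samples. Stopping it at this budget gives the same bound on $n^*(\varepsilon)$.*

The profile is not an input, so the bound holds with $\lambda_j$ equal to the actual trailing eigenvalues. Its last term is the warmup cost and does not depend on $\varepsilon$.

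**Theorem 4.2 (Lower Bound).** *For every profile, every $2\le m\le d$ and every $\varepsilon\le c$,*
$$n^*(\varepsilon)\ge cN(\varepsilon),\qquad N(\varepsilon):=\frac\Psi\varepsilon+\frac dm\Big(1+\sum_{j\ge6m}\phi_j\Big).$$

The schemes in Theorem 4.2 may know the profile and use unlimited computation. The proofs are in Appendices A and B.

**Corollary 4.3 (Matching Bounds).** *Let $\varepsilon\le c$, and allow constants to depend on $\gamma$.*

1. *If $\varepsilon\le1/r$, then $N(\varepsilon)\lesssim n^*(\varepsilon)\lesssim N(\varepsilon)+d\log(1/\varepsilon)$.*
2. *If $\varepsilon\le\min\{1/r,\lambda_{7m}^2\}$, then $n^*(\varepsilon)\asymp N(\varepsilon)$.*
3. *If $m=2$, then $N(\varepsilon)\lesssim n^*(\varepsilon)\lesssim N(\varepsilon)\log(r/\varepsilon)$ with no further condition.*

*Proof.* For $\varepsilon\le1/r$, (1) gives $r\log(2r)\lesssim1+\sum_{j\ge2}\phi_j$, which absorbs the warmup. Each $\phi_j$ with $j<6m$ is at most $7\log(1+1/\varepsilon)$. This proves the first claim. If $\lambda_{7m}\ge\sqrt\varepsilon$, the indices $6m\le j\le7m$ already contribute $\Omega(d\log(1/\varepsilon))$ to $N(\varepsilon)$, which proves the second. For $m=2$, (1) gives $dr\lesssim N(\varepsilon)$, and the third follows. ∎

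For $m=2$ we have $\Psi\asymp(\sum_{j\ge2}\sqrt{\lambda_j})^2$ and $\kappa_j\asymp j$. The same estimates then give Theorem 1.1.

**The Price of Compression.** Fix a nonzero profile with constant gap and let $\varepsilon\to0$. The term $\Psi/\varepsilon$ dominates, and $\Psi\asymp\tau$ when $m=d$. Compression therefore multiplies the sample complexity by a factor of order
$$1+\frac{d_{\rm eff}}m,\qquad d_{\rm eff}=\frac{(\sum_{j\ge2}\sqrt{\lambda_j})^2}{\sum_{j\ge2}\lambda_j}\in[1,d-1].$$
The sum of the $\phi_j$ describes the rate before this limit is reached.

**Non-Adaptive Compression Penalty.** Without adaptivity, the factor $d/m$ persists at every accuracy.

**Theorem 4.4 (Non-Adaptive Lower Bound).** *For $\varepsilon\le c$, every non-adaptive scheme that attains error $\varepsilon$ with probability $0.9$ throughout $\mathcal G(\lambda)$ uses at least $\frac{cd}{m\varepsilon}\sum_{j\ge6m}\lambda_j$ samples.*

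**Comparison to Prior Work.** For a constant profile and $m=2$, the leading term of Theorem 4.1 is $O(\lambda_2d^2/(\gamma^2\varepsilon))$ by (1). This is the rate of [19], including its gap dependence. The energy-budget arguments of [19, 21] treat the noise structure as known. Appendix B.2 uses an argument of this kind to obtain $\Psi/\varepsilon$. The terms $\phi_j$ arise from unknown noise directions and require a different proof.

## 5. Proof Techniques

This section is an informal guide. We take $m=2$ and a constant gap.

### 5.1 Learning the Noise by Deflation

Suppose a subspace has energy $R$, and $\tau_k$ is a small fraction of $R$. A noisy range finder with $O(k)$ test vectors removes a constant fraction of that energy using $O(dk^2)$ samples. The cost does not grow as $R$ shrinks, because measurements inside the remaining subspace become quieter at the same rate. Algorithm 1 finds a suitable $k$ by doubling.

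Estimating the eigenvector directly in the remaining subspace would cost $O(dR/\varepsilon)$ samples. Deflation stops once that is cheaper than another step. The total cost of all steps is $O(d\sum_j\phi_j)$.

### 5.2 Local Convergence Phase

Deflation leaves orthogonal blocks of dimension about $g_l$ and energy $O(\rho_l)$. Probing block $l$ with $N_l$ repetitions costs $\sum_lg_lN_l$ samples and gives variance $O(\sum_l\rho_l/N_l)$. The best allocation reaches variance $\varepsilon$ at cost $(\sum_l\sqrt{g_l\rho_l})^2/\varepsilon$. For the learned blocks this is $O(\Psi/\varepsilon)$. No trailing eigenvector has to be identified, so no trailing eigengap is needed.

### 5.3 Bounding the Growth of Information

The hard instances have $v=(s,\,ws+Gz)$, where $s$ and $z$ are standard Gaussian and both $w$ and $G$ are random. Estimating $\bar u$ requires locating $w$, even if $G$ is revealed at the end. A measurement along $a$ contributes information proportional to $aa^T/\|G^Ta\|^2$ about $w$.

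Suppose $G$ has $k$ columns of equal variance, and let $F$ be their total posterior Fisher information. Integration by parts gives
$$\mathbb E\Big[\frac{a^TF^{-1}a}{\|G^Ta\|^2}\,\Big|\,\text{past}\Big]\lesssim\frac1{k^2}$$
for every choice of $a$. A direction can thus be predictably quiet only if much is already known about it. Consequently $k^2\log\det F$ grows by $O(1)$ per sample, even after the information about $w$ is added to $F$. Accurate estimation forces it to grow by about $dk^2\log(1+\lambda_k/(k\varepsilon))$. Lemma B.3 bounds the sum over all dyadic $k$ at once, so the costs of different scales add.

## 6. Examples

The table gives the order of $n^*(\varepsilon)$ for sufficiently small $\varepsilon$. Constants may depend on $\alpha$, and the first row assumes $\varepsilon\lesssim1/\log d$.

| Profile $\lambda_j$ | Full observation | Two adaptive measurements |
|---|---|---|
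| $1/2$ | $d/\varepsilon$ | $d^2/\varepsilon$ |
| $j^{-\alpha}$, $1<\alpha<2$ | $1/\varepsilon$ | $d\,\varepsilon^{-2/(1+\alpha)}+d^{2-\alpha}/\varepsilon$ |
| $j^{-2}$ | $1/\varepsilon$ | $d\,\varepsilon^{-2/3}+(\log d)^2/\varepsilon$ |
| $j^{-\alpha}$, $\alpha>2$ | $1/\varepsilon$ | $d\,\varepsilon^{-2/(1+\alpha)}+1/\varepsilon$ |
| $2^{-j}$ | $1/\varepsilon$ | $d\log^3(1/\varepsilon)+1/\varepsilon$ |

For power laws, put $j_*=\varepsilon^{-1/(1+\alpha)}$. Then $\phi_j\asymp j\log(1+(j_*/j)^{1+\alpha})$ for $j\le d$, and these terms sum to $O(j_*^2)$. If $j_*\le d$, the indices in $[j_*/2,j_*]$ give a matching lower bound. If $j_*>d$, then $dj_*^2\le d^{2-\alpha}/\varepsilon\lesssim\Psi/\varepsilon$.

For exponential decay, put $j_*=\log_2(1/\varepsilon)$. The sum is $O(j_*^3)$, and the indices in $[j_*/8,j_*/4]$ match this if $j_*\le d$. Otherwise $dj_*^3\lesssim1/\varepsilon$.

In particular, for $\alpha>2$ compression costs only a constant factor once $\varepsilon\le d^{-(\alpha+1)/(\alpha-1)}$. In each decaying example, non-adaptive schemes need $\Omega(d/\varepsilon)$ samples.

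## 7. Limitations and Future Work

The bounds match for a constant relative eigengap. The dependence on small gaps remains open for general profiles, as does the rank-$k$ version. Algorithm 1 stores a basis, so it can need $O(d^2)$ memory, compared with $O(d)$ in [19]. Its guarantee is in probability, whereas that of [19] is in expectation.

The lower bound omits the indices $j<6m$. This leaves the additive gap $O(d\log(1/\varepsilon))$ in Corollary 4.3, which can dominate when $m$ is large and $\varepsilon$ is moderate. Some restriction of this kind is necessary. If $\Sigma$ has rank $k\le h$, regression on $k$ generic measurements recovers its range exactly from $O(dk/m)$ samples, with no factor $\log(1/\varepsilon)$. We do not determine the exact cost of these first $O(m)$ eigenvalues.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

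[2] M. Aumüller, C. J. Lebeda, B. Nelson, R. Pagh. PLAN: Variance-aware private mean estimation. PoPETs, 2024.

[3] M. Azizyan, A. Krishnamurthy, A. Singh. Extreme compressive sampling for covariance estimation. arXiv:1506.00898.

[4] M. Blanchard, D. Ostrovskii, A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936.

[5] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[6] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

[7] B. Efron, C. Morris. Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika*, 1972.

[8] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[9] A. Gonen, D. Rosenbaum, Y. Eldar, S. Shalev-Shwartz. Subspace learning with partial information. *JMLR*, 2016.

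[10] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[11] M. Hardt, E. Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.

[12] B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.

[13] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[14] V. Koltchinskii, K. Lounici. Normal approximation and concentration of spectral projectors of sample covariance. *Annals of Statistics*, 2017.

[15] T. Krasulina. The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix. *USSR Computational Mathematics and Mathematical Physics*, 1969.

[16] T. Lattimore, B. Hao. Bandit phase retrieval. NeurIPS, 2021.

[17] E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 1982.

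[18] G. Ongie, D. Hong, D. Zhang, L. Balzano. Enhanced online subspace estimation via adaptive sensing. Asilomar, 2017.

[19] A. Saad-Falcon, B. Ancelin, J. Romberg. Global convergence of adaptive sensing for principal eigenvector estimation. arXiv:2505.10882.

[20] J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 1934.

[21] Q. Yu, Y. Wang, B. Huang, Q. Lei, J. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. NeurIPS, 2023.

## Appendix A. Proof of the Upper Bound

### A.1 Supporting Lemmas

We use two standard Gaussian facts.

- **Singular values** [5]. For a standard Gaussian $a\times b$ matrix with $a\le b$, each of the events $s_{\min}<\sqrt b-\sqrt a-x$ and $s_{\max}>\sqrt b+\sqrt a+x$ has probability at most $e^{-x^2/2}$.
- **Hypercontractivity** [13]. A polynomial $\xi$ of degree at most four in Gaussian variables satisfies $\mathbb E\xi^4\le9^4(\mathbb E\xi^2)^2$.

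**Lemma A.1 (Probing).** *The output column of Probe corresponding to an input column $x$ has mean $P_B\Sigma x$ and covariance at most*
$$\frac2N(x^T\Sigma x)\sum_gP_g\Sigma P_g,$$
*where $P_g$ projects onto the $g$-th group of basis vectors. The matrix $\sum_gP_g\Sigma P_g$ has trace $R(B)$ and norm at most $\sigma_1$.*

*Proof.* Isserlis's formula and Cauchy–Schwarz give
$$\operatorname{Cov}(v\,x^Tv)=(x^T\Sigma x)\Sigma+\Sigma xx^T\Sigma\preceq2(x^T\Sigma x)\Sigma.$$
Different groups use independent samples. ∎

Write $\tau_\Sigma=\operatorname{tr}\Sigma-\sigma_1\le\tau$.

**Lemma A.2 (Scale estimates).** *Trace can be implemented as stated. Also, $O(1)$ samples give $\hat\tau\in[\tau_\Sigma,18\tau_\Sigma]$ with probability at least $0.99$.*

*Proof.* Let $\xi$ be a Gaussian polynomial of degree at most four. By hypercontractivity and Chebyshev's inequality, an average of $O(1)$ copies of $\xi^2$ lies in $[\frac12\mathbb E\xi^2,\frac32\mathbb E\xi^2]$ with probability at least $3/4$. Twice the median of $O(\log(2/\delta))$ such averages lies in $[\mathbb E\xi^2,3\mathbb E\xi^2]$ with probability at least $1-\delta$. For Trace, take $\xi=a^Tv$ with $a\sim\mathcal N(0,P_B)$.

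Next take independent $a,b\sim\mathcal N(0,I)$, two samples $v,v'$, and
$$\xi=\tfrac12\big((a^Tv)(b^Tv')-(a^Tv')(b^Tv)\big).$$
Then $\mathbb E\xi^2=e_2:=\sum_{i<j}\sigma_i\sigma_j$, and $\tau_\Sigma/2\le e_2/\operatorname{tr}\Sigma\le\tau_\Sigma$. Let $\hat\tau$ be six times the ratio of the estimates of $e_2$ and $\operatorname{tr}\Sigma$. ∎

From now on we condition on a value of $\hat\tau$ in this interval.

### A.2 Warmup Phase

**Lemma A.3.** *If $\delta_0$ is small enough, then $\operatorname{err}(x_*)\le\theta$ with probability at least $0.98$. Step 2 uses $O(\gamma^{-3}(dr/m)\log(2r/\gamma))$ samples.*

*Proof.* The sample count follows from the parameters.

*Power iterations.* Rescaling $\Sigma$ only rescales the iterates, so in this part assume $\sigma_1=1$ and $\operatorname{tr}\Sigma\le\hat r$. Denote the iterates by $z_i$, and put
$$\eta=\delta_0\gamma^2,\qquad\alpha_i=\mathbb E(\bar u^Tz_i)^2,\qquad\beta_i=\mathbb E\,z_i^TQ\Sigma Qz_i.$$
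Then $\alpha_0=1$ and $\beta_0\le\hat r$. Lemma A.1 gives
$$\alpha_{i+1}\le\alpha_i+\frac\eta{\hat r}(\alpha_i+\beta_i),\qquad\beta_{i+1}\le(1-\gamma)\beta_i+\eta(\alpha_i+\beta_i).$$
We claim that for $i\le T_0+1$,
$$\alpha_i\le2,\qquad\beta_i\le\hat r(1-\gamma/2)^i+4\delta_0\gamma.$$
Assume this up to index $i\le T_0$. Then $\beta_{i+1}\le(1-\gamma/2)\beta_i+2\eta$, which gives the second bound. Summing the first recursion gives
$$\alpha_{i+1}-1\le\frac\eta{\hat r}\Big(3(T_0+1)+\frac{2\hat r}\gamma\Big)\le C\delta_0\log(1/\delta_0)\le1.$$

The sequence $\bar u^Tz_i$ is a martingale, so
$$\mathbb E(\bar u^Tz_{T_0+1}-\bar u^Tz_0)^2=\alpha_{T_0+1}-1\le C\delta_0\log(1/\delta_0).$$
Also $\beta_{T_0}\le5\delta_0\gamma$, and hence
$$\mathbb E\|Qz_{T_0+1}\|^2\le\beta_{T_0}+\eta(\alpha_{T_0}+\beta_{T_0})\le8\delta_0\gamma.$$
Finally, $|\bar u^Tz_0|\ge0.005$ with probability at least $0.995$. For small $\delta_0$, Markov's inequality gives $\operatorname{err}(z_{T_0+1})\le\gamma/400$ with probability at least $0.99$.

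*Regression.* Return to the original scale, and let $x$ be a unit vector with $\operatorname{err}(x)\le1/400$. Write $v=\beta\,x^Tv+e$, where $\beta=\Sigma x/(x^T\Sigma x)$ and $e$ is independent of $x^Tv$. Since $\beta$ minimizes the mean squared residual,
$$\mathbb E\|e\|^2\le\mathbb E\Big\|v-\bar u\,\frac{x^Tv}{x^T\bar u}\Big\|^2=\mathbb E\|Qv\|^2+\frac{\mathbb E(x^TQv)^2}{(x^T\bar u)^2}\le2\tau_\Sigma.$$
Let $\hat\beta$ be the output of Regress before normalization. Since $x^T\hat\beta=x^T\beta=1$, it is unbiased for $\beta$ and has norm at least one. Using $\mathbb E[1/\chi_6^2]=1/4$ and $x^T\Sigma x\ge1/2$, we get $\mathbb E\|\hat\beta-\beta\|^2\le\tau_\Sigma$. Moreover, $\|Q\beta\|^2\le4\sigma_2^2\operatorname{err}(x)\le\tau_\Sigma$.

Thus $\mathbb E\operatorname{err}(\hat\beta)\le2\tau_\Sigma$, and $\operatorname{err}(\hat\beta)\le200\hat\tau$ with probability at least $0.99$. ∎

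Condition also on a successful warmup. We may assume $\theta>\varepsilon$, since otherwise the algorithm has finished. Then
$$R(x_*^\perp)\le\tau_\Sigma+2\theta\le\rho_0,\qquad2\varepsilon<2\theta\le\rho_0\lesssim\tau.$$
Put $\Phi=\sum_{j\ge2}\phi_j$ and $L_0=\lceil\log_2(\rho_0/\varepsilon)\rceil$. The stopping rule gives $L\le L_0$. By (1),
$$L_0\lesssim\log(1+\tau/\varepsilon)\le\Phi,\qquad L_0^2\lesssim\tau/\varepsilon.\tag{2}$$

### A.3 One Deflation Step

**Lemma A.4.** *A deflation step with parameter $k$ replaces $B$ by a subspace $B'$ which, with probability at least $0.9$, satisfies*
$$R(B')\le14\tau_k+R(B)/12.$$
*It removes at most $100k$ dimensions and uses $O((d/m)k\kappa_k)$ samples.*

*Proof.* Put $q=100k$, $N=46080k$ and $R=R(B)$. The dimension and sample counts are immediate.

Write $P_B\Sigma P_B=UDU^T+\Sigma'$, where $D$ contains the largest $\min\{2k,d\}$ eigenvalues and $U$ the corresponding eigenvectors. Cauchy interlacing gives
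$$\operatorname{tr}\Sigma'\le\tau_k,\qquad\|\Sigma'\|_F^2\le\lambda_{2k}\tau_k\le\tau_k^2/k.$$
We have $Y=UDZ_1+W$, where $Z_1=U^TZ$ and $W$ is $\Sigma'Z$ plus the conditionally centered probing error. By Lemma A.1,
$$\mathbb E\|W\|_F^2\le q\big(\tau_k^2/k+2R^2/N\big).$$
With probability at least $0.9$, both $s_{\min}(Z_1)\ge\sqrt q/2$ and $\|W\|_F^2$ is at most twenty times this bound.

Let $P'=P_{B'}$. Since $P'Y=0$, we have $P'UD=-P'WZ_1^\dagger$. Therefore
$$\|P'UD\|_F^2\le80\big(\tau_k^2/k+2R^2/N\big).$$
Writing $u_j$ for the columns of $U$ and using $\|P'u_j\|\le1$,
$$R(B')\le\tau_k+\sum_jD_{jj}\|P'u_j\|\le\tau_k+\sqrt{2k}\,\|P'UD\|_F\le14\tau_k+R/12.\qquad∎$$

### A.4 Summing over Epochs

In this subsection $k$ and $k'$ range over powers of two. Put $\omega_k=k\kappa_k$, so that $2\omega_k\le\omega_{2k}\le4\omega_k$. Let $k_l^*$ be the least $k$ satisfying
$$\tau_k\le\rho_l/84\qquad\text{or}\qquad\rho_l\le\varepsilon\omega_k.$$

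**Lemma A.5.** *We have $\sum_{l=1}^{L_0}\omega_{k_l^*}\lesssim\Phi$ and $\sum_{l=1}^{L_0}\sqrt{\kappa_{k_l^*}\rho_l}\lesssim\sqrt\Psi$.*

*Proof.* If $k_l^*=2k$, then
$$\varepsilon\omega_k<\rho_l<84\tau_k.\tag{3}$$
We will use $\tau_k\le k\lambda_{k+1}+\tau_{2k}$ and its consequence $\tau_k\le\sum_{k'\ge k}k'\lambda_{k'+1}$. We also use the disjoint sets of integers $I_k=\{j:k/2+1<j\le k+1\}$. Each has at least $k/2$ elements, and on it $\lambda_j\ge\lambda_{k+1}$ and $\kappa_j\ge\kappa_k/2$.

*First sum.* Epochs with $k_l^*=1$ contribute $O(L_0)=O(\Phi)$. Define
$$a_k=\frac{\lambda_{k+1}}{\varepsilon\kappa_k},\qquad b_k=\frac{\tau_k}{\varepsilon\omega_k},\qquad S_a=\sum_k\omega_k\log(1+a_k).$$
Comparison on the sets $I_k$ gives $S_a\le4\Phi$.

Let $k_0$ be the largest $k$ with $b_k>1/84$. If there is none, (3) never holds and we are done. Otherwise, (3) holds only for $k\le k_0$, and for $O(\log(1+b_k))$ values of $l$. It therefore suffices to bound
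$$S_b=\sum_{k\le k_0}\omega_k\log(1+b_k).$$
Since $b_k\le a_k+4b_{2k}$,
$$\log(1+b_k)\le\log(1+a_k)+\log4+\log(1+b_{2k}).$$
Multiply by $\omega_k$ and sum over $k\le k_0$. Using $\omega_k\le\omega_{2k}/2$ and $b_{2k_0}\le1/84$, we obtain $S_b\le S_a+C\omega_{k_0}+S_b/2$.

It remains to show $\omega_{k_0}\lesssim S_a$. This is clear if $a_k\ge1$ for some $k\ge k_0$. Otherwise,
$$S_a\gtrsim\sum_{k\ge k_0}\omega_ka_k\ge\tau_{k_0}/\varepsilon\gtrsim\omega_{k_0}.$$

*Second sum.* Use $\sqrt{\kappa_k}\le1+\sqrt{k/m}$, the upper bound in (3), and the geometric decay of $\rho_l$. The sum is at most a constant times $\sqrt{\rho_0}+m^{-1/2}\sum_k\sqrt{k\tau_k}$. Finally,
$$\sum_k\sqrt{k\tau_k}\le\sum_{k'}\sum_{k\le k'}\sqrt{kk'\lambda_{k'+1}}\lesssim\sum_{k'}k'\sqrt{\lambda_{k'+1}}\le2\sum_{j\ge2}\sqrt{\lambda_j}.\qquad∎$$

**Lemma A.6.** *With probability at least $0.97$, step 3 uses $O(\tau/\varepsilon+(d/m)\Phi)$ samples and returns an orthogonal decomposition $\mathbb R^d=B_0\oplus\dots\oplus B_L$ with*
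$$R(B_l)\le2\rho_l\quad(l\ge1),\qquad V\lesssim\Psi+\varepsilon(d/m)\Phi.$$

*Proof.* Let $\mathcal A$ be the event that every Trace call in step 3 is accurate. Its failure probability is at most $\sum_{l,k}1/(400l^2k)<0.01$. On $\mathcal A$, epoch $l$ begins with $R(B)\le\rho_{l-1}=2\rho_l$. Energy can only decrease within an epoch. This gives the bounds on $R(B_l)$.

Let $K_l$ be the last value of $k$ reached in epoch $l$. At any $k\ge k_l^*$, either the stopping rule applies or $\tau_k\le\rho_l/84$. In the latter case, a successful step in Lemma A.4 leaves energy at most $\rho_l/3$, which ends the epoch on $\mathcal A$. Each step uses fresh samples, so
$$\mathbb P(\mathcal A,\ l\le L,\ K_l\ge2^ik_l^*)\le10^{-i}.$$
Since $\omega_{2k}\le4\omega_k$ and $\kappa_{2k}\le2\kappa_k$, Lemma A.5 and Markov's inequality apply. With probability at least $0.97$, the event $\mathcal A$ holds and
$$\sum_{l=1}^L\omega_{K_l}\lesssim\Phi,\qquad\sum_{l=1}^L\sqrt{\kappa_{K_l}\rho_l}\lesssim\sqrt\Psi.\tag{4}$$

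In epoch $l$, deflation uses $O((d/m)\omega_{K_l})$ samples, and Trace uses $O(\sum_{k\le K_l}\log(2lk))=O(K_l+l)$. The sample bound follows from (2) and (4).

For $1\le l<L$ we have $\dim B_l\le200K_l$, so $g_l\lesssim\kappa_{K_l}$. Also $g_0\rho_0\lesssim\tau$. The stopping rule gives $g_L\rho_L\lesssim(d/m)\varepsilon\omega_{K_L}$. Now (4) bounds $V$. ∎

### A.5 Local Convergence

Condition on the event of Lemma A.6. Write $e_i=\operatorname{err}(x_i)$ and suppose $e_i\le\gamma/2$.

The unnormalized update $\tilde x=x_i+\frac12(I-x_ix_i^T)y_i$ has norm at least one, so $e_{i+1}\le\|Q\tilde x\|^2$. Given the past, $y_i$ has mean $\Sigma x_i$, and
$$\mathbb E\,Q\tilde x=\big((1-\tfrac12x_i^T\Sigma x_i)I+\tfrac12\Sigma\big)Qx_i.$$
We have $1-e_i\le x_i^T\Sigma x_i\le2$. On $\bar u^\perp$, the displayed matrix therefore has eigenvalues in $[0,1-\gamma/4]$. Hence $\|\mathbb EQ\tilde x\|^2\le(1-\gamma/3)e_i$.

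By Lemma A.1, block $l\ge1$ contributes at most $2\rho_l/N_{i,l}$ to the total variance of $\tilde x$. Block $0$ contributes at most
$$\frac{2\|(I-x_ix_i^T)x_*\|^2}{N_{i,0}}\le\frac{4(e_i+\theta)}{N_{i,0}}\le\frac{4e_i+2\rho_0}{N_{i,0}}.$$
The allocation gives $\sum_{l=0}^L2\rho_l/N_{i,l}\le\gamma\varepsilon_i/24$. It also gives $N_{i,0}\ge48/\gamma$, because $V\ge\rho_0\ge\varepsilon_i$. Thus
$$\mathbb E[e_{i+1}\mid\text{past}]\le(1-\gamma/4)e_i+\gamma\varepsilon_i/24.\tag{5}$$

Let $S$ be the first index with $e_i>\gamma/2$, and let $T$ be the final index. By (5), $e_{i\wedge S}+\varepsilon_{i\wedge S}$ is a nonnegative supermartingale with initial value at most $2\theta$. So $\mathbb P(S\le T)\le4\theta/\gamma\le0.01$. Induction in (5) also gives $\mathbb E[e_i\mathbf 1_{S\ge i}]\le\varepsilon_i$. Since $\varepsilon_T\le\varepsilon/100$, we conclude that $e_T\le\varepsilon$ with probability at least $0.98$.

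We have $T\lesssim L_0/\gamma$ and $\sum_lg_l\lesssim L_0+d/m$. By (2) and Lemma A.6, step 4 uses at most
$$\sum_{i<T}\Big(\frac{48V}{\gamma\varepsilon_i}+\sum_lg_l\Big)\lesssim\frac V{\gamma^2\varepsilon}+\frac{L_0}\gamma\Big(L_0+\frac dm\Big)\lesssim\frac1{\gamma^2}\Big(\frac\Psi\varepsilon+\frac dm\Phi\Big)$$
samples. The failure probabilities of the four steps sum to at most $0.08$. This proves Theorem 4.1. ∎

## Appendix B. Information-Theoretic Lower Bounds

### B.1 Problem Setup

Put $p=d-1$. For $w\in\mathbb R^p$ and $M\succeq0$, let $\Sigma(w,M)$ be the covariance of
$$v=(s,\ ws+\xi),\qquad s\sim\mathcal N(0,1),\quad\xi\sim\mathcal N(0,M)\ \text{independent}.$$
Call $(w,M)$ *admissible* if $\|w\|\le1/4$ and the $i$-th eigenvalue of $M$ is at most $\lambda_{i+1}/4$ for all $i$. Weyl's inequalities then give $\Sigma(w,M)\in\mathcal G(\lambda)$.

Fix a scheme that succeeds on $\mathcal G(\lambda)$ with $n$ samples. Each prior below is admissible with probability at least $0.99$. The event
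$$\mathcal S=\{(w,M)\text{ is admissible and }\operatorname{err}(\hat u)\le\varepsilon\}$$
therefore has probability at least $0.89$. By fixing the private randomness, we may assume that the scheme is deterministic.

We reveal $s_t$ after each measurement. The original observation is then a function of $s_t$ and
$$y_t=A_t(ws_t+\xi_t),$$
where from now on $A_t$ has $p$ columns and at most $m$ orthonormal rows. Write $\mathcal D_t=(s_i,y_i)_{i\le t}$. The matrix $A_t$ is a function of $\mathcal D_{t-1}$.

**Lemma B.1.** *For fixed $M$ and $\hat u$, the set of $w$ for which $\mathcal S$ holds has diameter at most $3\sqrt\varepsilon$.*

*Proof.* Since $\sigma_1\ge1>\|M\|$, the top eigenvector has nonzero first coordinate. Scale it to $(1,x)$. The eigenvalue equations become
$$\sigma_1=1+w^Tx,\qquad w=(I-M/\sigma_1)x,$$
so $\|x\|\le1/3$. For a second admissible $w'$,
$$\|w-w'\|\le\|x-x'\|+\tfrac1{12}|\sigma_1-\sigma_1'|,\qquad|\sigma_1-\sigma_1'|\le\tfrac13\|w-w'\|+\tfrac14\|x-x'\|.$$
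Hence $\|w-w'\|\le1.05\|x-x'\|$. The sine of the angle between $(1,x)$ and $(1,x')$ is at least
$$\frac{\|x-x'\|}{\sqrt{(1+\|x\|^2)(1+\|x'\|^2)}}\ge0.9\|x-x'\|.$$
If $\hat u$ succeeds for both, this sine is at most $2\sqrt\varepsilon$. ∎

**Lemma B.2.** *Suppose $\mathbb P(\mathcal S)\ge0.88$. Suppose that, given $\mathcal D_n$ and a variable determining $M$, the vector $w$ is Gaussian with covariance $\Pi$. Then $\mathbb P(\operatorname{tr}\Pi<144\varepsilon)\ge3/4$.*

*Proof.* For a Gaussian $w$ with covariance $\Pi$ and any point $x$,
$$\mathbb P(\|w-x\|^2\le9\varepsilon)\le e\,\mathbb E\,e^{-\|w-x\|^2/(9\varepsilon)}\le e\det\Big(I+\frac{2\Pi}{9\varepsilon}\Big)^{-1/2}\le e\Big(1+\frac{2\operatorname{tr}\Pi}{9\varepsilon}\Big)^{-1/2}.$$
This is below $1/2$ when $\operatorname{tr}\Pi\ge144\varepsilon$. By Lemma B.1, $0.88\le1-\frac12\mathbb P(\operatorname{tr}\Pi\ge144\varepsilon)$. ∎

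### B.2 Known Noise Covariance (Baseline)

We first prove $n\gtrsim d/m+\Psi/\varepsilon$. In this subsection $w$ is centered Gaussian with total variance $600\varepsilon$. For small $\varepsilon$, Markov's inequality gives $\mathbb P(\|w\|\le1/4)\ge0.99$.

Take $M=0$ and $w$ isotropic. The posterior conditions $w$ on at most $nm$ linear equations, so $\operatorname{tr}\Pi\ge600\varepsilon(1-nm/p)$. Lemma B.2 gives $n\gtrsim d/m$.

Next assume $\tau>0$, index coordinates by $j\ge2$, and discard those with $\lambda_j=0$. Take $M=\operatorname{diag}(\lambda_j/4)$ and $w\sim\mathcal N(0,D)$ with $D=\operatorname{diag}(a_j)$. Then
$$\Pi=(D^{-1}+J)^{-1}\succeq D-DJD,\qquad J=\sum_ts_t^2A_t^T(A_tMA_t^T)^{-1}A_t.$$
Lemma B.2 implies $\sum_ja_j^2\,\mathbb EJ_{jj}\ge\frac34(600-144)\varepsilon$.

The matrix $M^{1/2}A_t^T(A_tMA_t^T)^{-1}A_tM^{1/2}$ is an orthogonal projector of rank at most $m$, and $s_t$ is independent of $A_t$. Therefore
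$$\lambda_j\,\mathbb EJ_{jj}\le4n,\qquad\sum_j\lambda_j\,\mathbb EJ_{jj}\le4mn.$$
Choosing $a_j\propto\lambda_j$ and using the first bound gives $n\gtrsim\tau/\varepsilon$. Choosing $a_j\propto\sqrt{\lambda_j}$ and using the second gives $n\gtrsim(\sum_j\sqrt{\lambda_j})^2/(m\varepsilon)$.

### B.3 Unknown Noise Covariance

It remains to prove $n\gtrsim(d/m)\sum_{j\ge6m}\phi_j$. We may assume $\lambda_{6m}>0$, so $d\ge6m$. Add rows so that each $A_t$ has exactly $m$ orthonormal rows.

#### B.3.1 Prior Construction

Let $k_l=3m\,2^l$, where $l\ge0$ ranges over the indices with $\lambda_{2k_l}>0$. Put $\mu_l=\lambda_{2k_l}/144$ and $a=1/3200$. Draw $w\sim\mathcal N(0,(a/p)I)$ and, independently, matrices $G_l\in\mathbb R^{p\times k_l}$ with independent $\mathcal N(0,\mu_l/p)$ entries. Set $G=[G_0,G_1,\dots]$ and $M=GG^T$.

A column of $G_l$ has position $i\le2k_l-3m$ in $G$. Thus $G$ has at most $p$ columns, and $\mu_l\le\lambda_{i+1}/144$. The standard Gaussian matrix underlying $G$ has norm at most $6\sqrt p$ with probability at least $1-e^{-8p}$. In that case the $i$-th eigenvalue of $M$ is at most $\lambda_{i+1}/4$. Also $\mathbb P(\|w\|>1/4)\le16a=0.005$. So the prior is admissible with probability at least $0.99$.

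To justify integration by parts, add independent $\mathcal N(0,\delta I_m)$ noise to each $y_t$, keeping the scheme and the definition of $\mathcal S$ unchanged. Given $(w,G,\mathcal D_{t-1},s_t)$, we then have
$$y_t\sim\mathcal N(A_tws_t,\Gamma_t),\qquad\Gamma_t=\delta I+A_tGG^TA_t^T.$$
For fixed data, every $A_tG$ has rank $m$ for almost every $G$. By induction on $t$, the joint law of $(w,G,\mathcal D_t)$ therefore has a Lebesgue density even at $\delta=0$. The joint densities converge almost everywhere as $\delta\downarrow0$, so Scheffé's lemma gives convergence in total variation. Fix $\delta>0$ for which $\mathbb P(\mathcal S)\ge0.88$. None of the bounds below depends on $\delta$.

Every posterior density of $(w,G)$ is now smooth, positive, and bounded by a constant times the Gaussian prior density. Its logarithmic gradient grows at most polynomially. Integration by parts is thus valid for smooth fields whose values and derivatives grow polynomially.

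#### B.3.2 Posterior Information Matrices

Define
$$J_t=A_t^T\Gamma_t^{-1}A_t,\qquad\Lambda_t=\frac paI+\sum_{i\le t}s_i^2J_i.$$
Given $(G,\mathcal D_t)$, the vector $w$ is Gaussian with precision $\Lambda_t$. Lemma B.2 yields
$$\mathbb P(\operatorname{tr}\Lambda_n^{-1}<144\varepsilon)\ge3/4.\tag{6}$$

Let $S_{l,t}\in\mathbb R^{p\times k_l}$ be the gradient in $G_l$ of the log posterior density of $(w,G)$ given $\mathcal D_t$. Define the positive definite matrices
$$F_{l,t}=\mathbb E\big[S_{l,t}S_{l,t}^T+m\Lambda_t\mid\mathcal D_t\big].$$
Since $S_{l,0}=-(p/\mu_l)G_l$,
$$F_{l,0}=X_l(1+\chi_l/a)I,\qquad X_l:=\frac{k_lp}{\mu_l},\qquad\chi_l:=\frac{m\mu_l}{k_l}\le1.\tag{7}$$

Put $\zeta_t=\Gamma_t^{-1/2}(y_t-A_tws_t)$. It is standard Gaussian given $(w,G,\mathcal D_{t-1})$. Differentiating the Gaussian likelihood gives
$$S_{l,t}-S_{l,t-1}=A_t^T\Gamma_t^{-1/2}(\zeta_t\zeta_t^T-I)\Gamma_t^{-1/2}A_tG_l.$$
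This increment is conditionally centered. We have $A_tG_lG_l^TA_t^T\preceq\Gamma_t$ and $\mathbb E(\zeta_t\zeta_t^T-I)^2=(m+1)I$. The increment times its transpose therefore has conditional mean at most $(m+1)J_t$. Adding the increment of $m\Lambda_t$, we get
$$\mathbb E[F_{l,t}\mid\mathcal D_{t-1}]\preceq F_{l,t-1}+(2m+1)\,\mathbb E[J_t\mid\mathcal D_{t-1}].\tag{8}$$
All these matrices are integrable because $J_t\preceq I/\delta$.

#### B.3.3 A Matrix Hardy Inequality

**Lemma B.3.** *Let $A$ be any $\mathcal D_t$-measurable matrix with $m$ orthonormal rows, and let $\Gamma=\delta I+AGG^TA^T$. Then*
$$\sum_lk_l^2\,\mathbb E\big[\operatorname{tr}(F_{l,t}^{-1}A^T\Gamma^{-1}A)\mid\mathcal D_t\big]\le4m.$$

*Proof.* Condition on $\mathcal D_t$ and drop the index $t$. Then $A$ and the $F_l$ are constant. Set
$$H_l=AG_l,\qquad H=AG,\qquad\Omega_l=AF_l^{-1}A^T,\qquad\Omega=\sum_lk_l^2\Omega_l\succ0.$$
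The quantity to bound is $T=\mathbb E\operatorname{tr}(\Omega\Gamma^{-1})$, which is finite.

Consider the vector field whose component in the coordinates $G_l$ is
$$\mathcal V_l=k_lF_l^{-1}A^T\Gamma^{-1}H_l.$$
Let $b$ be a column of $H_l$. With the other columns fixed, the Jacobian of $b\mapsto\Gamma^{-1}b$ is
$$(1-b^T\Gamma^{-1}b)\,\Gamma^{-1}-\Gamma^{-1}bb^T\Gamma^{-1}.$$
Summing over the columns of $G_l$ gives
$$\operatorname{div}_{G_l}\mathcal V_l=k_l\Big[\big(k_l-\operatorname{tr}(\Gamma^{-1}H_lH_l^T)\big)\operatorname{tr}(\Omega_l\Gamma^{-1})-\operatorname{tr}(\Omega_l\Gamma^{-1}H_lH_l^T\Gamma^{-1})\Big].$$
Since $H_lH_l^T\preceq\Gamma$ and $k_l\ge2(m+1)$,
$$\operatorname{div}_{G_l}\mathcal V_l\ge k_l(k_l-m-1)\operatorname{tr}(\Omega_l\Gamma^{-1})\ge\tfrac12k_l^2\operatorname{tr}(\Omega_l\Gamma^{-1}).$$

Let $\Xi$ be the matrix with column blocks $k_lAF_l^{-1}S_l$. Since $\mathbb ES_lS_l^T\preceq F_l$, we have $\mathbb E\,\Xi\Xi^T\preceq\Omega$. Integration by parts and Cauchy–Schwarz give
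$$\frac T2\le-\sum_l\mathbb E\langle S_l,\mathcal V_l\rangle=-\mathbb E\langle\Xi,\Gamma^{-1}H\rangle\le\Big(\mathbb E\|\Omega^{-1/2}\Xi\|_F^2\Big)^{1/2}\Big(\mathbb E\|\Omega^{1/2}\Gamma^{-1}H\|_F^2\Big)^{1/2}.$$
The first factor is at most $\sqrt m$. The second is at most $\sqrt T$, because $HH^T\preceq\Gamma$. Thus $T\le4m$. ∎

By concavity of $\log\det$ and (8),
$$\mathbb E[\log\det F_{l,t}\mid\mathcal D_{t-1}]\le\log\det F_{l,t-1}+(2m+1)\,\mathbb E[\operatorname{tr}(F_{l,t-1}^{-1}J_t)\mid\mathcal D_{t-1}].$$
Multiply by $k_l^2$, sum over $l$ and $t$, and apply Lemma B.3:
$$\sum_lk_l^2\big(\mathbb E\log\det F_{l,n}-\log\det F_{l,0}\big)\le4m(2m+1)n\le10m^2n.\tag{9}$$

#### B.3.4 Final Lower Bound

We now bound each term of (9) from below. Recall that $\det^{1/p}$ is concave and superadditive on positive semidefinite $p\times p$ matrices, by Minkowski's determinant inequality.

Put $Y=\det^{1/p}\mathbb E[\Lambda_n\mid\mathcal D_n]$. By (6), with probability at least $1/2$ we have $\mathbb P(\operatorname{tr}\Lambda_n^{-1}<144\varepsilon\mid\mathcal D_n)\ge1/2$. Since $\det^{1/p}\Lambda_n\ge p/\operatorname{tr}\Lambda_n^{-1}$, concavity gives
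$$\mathbb P\big(Y\ge p/(288\varepsilon)\big)\ge1/2.\tag{10}$$

Put $Z_l=\mathbb E[\|G_l\|_F^2\mid\mathcal D_n]/(k_l\mu_l)$. Then $\mathbb EZ_l=1$ and $\operatorname{Var}Z_l\le2/(pk_l)\le1/33$. In particular, $\mathbb P(Z_l<1/2)\le1/4$.

Integration by parts gives $\mathbb E[S_{l,n}G_l^T\mid\mathcal D_n]=-k_lI$. The matrix Cauchy–Schwarz inequality then gives
$$\mathbb E[S_{l,n}S_{l,n}^T\mid\mathcal D_n]\succeq k_l^2\,\mathbb E[G_lG_l^T\mid\mathcal D_n]^{-1}.$$
By the arithmetic–geometric mean inequality, $\det^{1/p}$ of the right side is at least $X_l/Z_l$. Superadditivity yields $\det^{1/p}F_{l,n}\ge X_l/Z_l+mY$.

Jensen's inequality gives $\mathbb E\log Z_l\le0$. With probability at least $1/4$, both $Z_l\ge1/2$ and the event in (10) hold. Therefore
$$\frac1p\,\mathbb E\log\det F_{l,n}\ge\log X_l+\mathbb E\log\Big(1+\frac{mYZ_l}{X_l}\Big)\ge\log X_l+\frac14\log\Big(1+\frac{\chi_l}{576\varepsilon}\Big).$$

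For $\chi\in[0,1]$ and $\varepsilon$ below an absolute constant, convexity gives
$$(1+\chi/a)^8\le1+\chi(1+1/a)^8\le1+\frac{\chi}{576\varepsilon}.$$
Subtracting the initial value (7) thus removes at most half of the gain. By (9) and the inequality $\log(1+cx)\ge c\log(1+x)$ for $c\le1$,
$$10m^2n\ge\frac p8\sum_lk_l^2\log\Big(1+\frac{\chi_l}{576\varepsilon}\Big)\gtrsim d\sum_lk_l^2\log\Big(1+\frac{m\lambda_{2k_l}}{k_l\varepsilon}\Big).$$

The ranges $2k_l\le j<4k_l$ cover all $j\ge6m$ with $\lambda_j>0$. On such a range $k_l/m\le\kappa_j\le5k_l/m$, so
$$\sum_{2k_l\le j<4k_l}\phi_j\le\frac{10k_l^2}m\log\Big(1+\frac{m\lambda_{2k_l}}{k_l\varepsilon}\Big).$$
Hence $n\gtrsim(d/m)\sum_{j\ge6m}\phi_j$. Together with Appendix B.2, this proves Theorem 4.2. ∎

### B.4 Non-Adaptive Compressed Measurements

We may again assume $\lambda_{6m}>0$ and use the prior of Appendix B.3. All the $A_t$ are now deterministic, so Lemma B.3 applies to each of them at time zero. Together with (7), it gives
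$$\mathbb E\operatorname{tr}J_t\lesssim\frac{mp}{\sum_lk_l\mu_l}.$$
By (6) and $\operatorname{tr}\Lambda_n\ge p^2/\operatorname{tr}\Lambda_n^{-1}$,
$$\frac{p^2}{192\varepsilon}\le\mathbb E\operatorname{tr}\Lambda_n\le\frac{p^2}a+\frac{Cnmp}{\sum_lk_l\mu_l}.$$
For small $\varepsilon$, this forces $n\gtrsim\frac d{m\varepsilon}\sum_lk_l\mu_l$. Finally, $\sum_lk_l\mu_l\gtrsim\sum_{j\ge6m}\lambda_j$, which proves Theorem 4.4. ∎
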